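# Regression in random design and signed nearest-neighbour weights: an $N\ln N$ law for discontinuous Besov classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a bounded regression function on $[0,1]^d$ under the $\mathbb L^p$ risk, $1<p<\infty$, from $N$ random design points, $n$ of which carry a response. The function lies in a Besov ball $B^s_{\pi,r}$ that allows jumps: either $s<1/\pi$, or $s=1/\pi$, $r=\infty$ and $d\ge2$. The design density is unknown, bounded from below, and lies in a ball of $\mathbb L^q$, $1\le q<\infty$. Put $\sigma=s\pi/d$ and $\rho=\sigma(q-1)/(q-\sigma)$. We prove that the minimax risk has the exact order
$$n^{-sp/(2s+d)}+(N\ln N)^{-\rho}.$$
This holds for all $N\ge n$ if $p<\pi+2\sigma$, and otherwise for $n\le N\le n^\kappa$ with $\kappa\rho<\sigma$. The logarithm is a gain. It is obtained by wavelet thresholding, with signed nearest-neighbour weights in place of the inverse design density. No estimator that is nondecreasing in the responses can obtain it.

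**Key Words:** Minimax, random design, unlabeled data, nearest neighbours, wavelet thresholding, Besov spaces.

**AMS subject classification:** Primary: 62G08; Secondary: 62C20.

## 1 Motivation

Let $X_1,\dots,X_N$ be i.i.d. points of $[0,1]^d$ with density $g$. The first $n\le N$ of them come with responses
$$Y_i=f(X_i)+z_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $z_i$ are i.i.d. standard Gaussian and independent of the design. We want to recover $f$ in $\mathbb L^p([0,1]^d)$.

Chesneau (2006) studies this model for $d=1$, $N=n$ and $g$ known. He applies block thresholding to the coefficients
$$\frac1n\sum_{i=1}^n\frac{Y_i}{g(X_i)}\,\psi(X_i).\tag{1.2}$$
He stresses that his theorem, unlike the result of Kerkyacharian and Picard (2004) with which he compares it, needs no upper bound on $g$. Indeed, division by $g$ neutralises any accumulation of design points. A statistician who does not know $g$ must detect such accumulations from the points themselves. This suggests a question.

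*When $g$ is not bounded from above, how many design points can replace the known weights $1/g(X_i)$, and how should they be used?*

For Hölder functions, procedures that adapt to an irregular design are available; see Gaïffas (2005, 2009). For functions with jumps, the results we know assume that an unknown $g$ is bounded from above. For instance, Hu, Green and Tibshirani (2022) obtain under this assumption the rate $n^{-1/d}$, up to logarithms, for the squared $\mathbb L^2$ error over bounded functions of bounded variation. Without an upper bound, a real difficulty appears. Such a function can be modified on many tiny sets, and $g$ can put much of its mass on them.

We answer the question for Besov balls that allow jumps and for densities that are bounded from below and lie in a ball of $\mathbb L^q$. For the ranges of $N$ given in Theorem 3.1, not knowing $g$ adds to the usual rate a term of exact order $(N\ln N)^{-\rho}$. The natural substitutes for $1/g(X_i)$, based on the nearest neighbour, give $N^{-\rho}$, and no order-preserving estimator does better. Suitable signed weights on about $\ln n$ neighbours have the bias that the nearest neighbour would have in a sample $\ln n$ times larger.

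Section 2 introduces the function classes and the procedures. Section 3 states the results, compares them with earlier work and gives the proofs.

## 2 Methodology

We write $|x|$ for the maximum norm of $x\in\mathbb R^d$, $|E|$ for Lebesgue measure, and $\|\cdot\|_a$ for the norm of $\mathbb L^a([0,1]^d)$. Since $\pi$ is a Besov index, the number $3.14\ldots$ is written $\varpi$. The constants $C,c>0$ may depend on the fixed parameters, but never on $n$, $N$, $f$, $g$ or the integer $k$ introduced below. The notation $a\asymp b$ means $cb\le a\le Cb$.

### 2.1 Haar basis and Besov balls

Let
$$\omega_\pi(f,t)=\sup_{|h|\le t}\Big(\int_{x,\,x+h\in[0,1]^d}|f(x+h)-f(x)|^\pi dx\Big)^{1/\pi}.$$
We say that $f\in B^s_{\pi,r}(R)$ if the norm of $t^{-s}\omega_\pi(f,t)$ in $\mathbb L^r((0,1],dt/t)$ is at most $R$. Throughout, $1\le\pi<\infty$, $1\le r\le\infty$, and
$$0<s<1/\pi,\qquad\text{or}\qquad s=1/\pi,\ r=\infty,\ d\ge2.\tag{2.1}$$
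The case $s=\pi=1$ is that of bounded variation.

Fix $R,C_*>0$, $0<c_*<1<A$ and $1\le q<\infty$. Our classes are
$$\mathcal F=\{f\in B^s_{\pi,r}(R):\|f\|_\infty\le C_*\},\qquad \mathcal G_q=\{g\text{ density}:g\ge c_*,\ \|g\|_q\le A\}.$$
Thus $\mathcal G_1$ imposes only the lower bound. We set
$$\alpha=\frac{s}{2s+d},\qquad\sigma=\frac{s\pi}{d}<1,\qquad\rho=\frac{\sigma(q-1)}{q-\sigma}.$$
The exponent $\rho$ increases continuously from $0$ to $\sigma$ as $q$ goes from $1$ to $\infty$. The condition $\alpha p<\sigma$ is equivalent to $p<\pi+2\sigma$. For $d=1$ it is the condition $\epsilon>0$ of Chesneau (2006).

Let $\{\psi_\lambda:\lambda\in\Lambda_j,\ j\ge0\}$ be the Haar basis of $[0,1]^d$, with the constant function included in $\Lambda_0$. For $\lambda\in\Lambda_j$ we have $\|\psi_\lambda\|_\infty=1/\|\psi_\lambda\|_1=2^{jd/2}$. Write $\beta_\lambda=\int f\psi_\lambda$, and let $\Pi_j$ denote averaging over the dyadic cubes of side $2^{-j}$.

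For $f\in\mathcal F$ we have $\omega_\pi(f,t)\le Ct^s$. Together with the boundedness of $f$, this gives, for $a\ge1$,
$$\|f-\Pi_jf\|_a^a\le C2^{-js(a\wedge\pi)}.\tag{2.2}$$
We also use the standard equivalence
$$\Big\|\sum_{\lambda\in\Lambda_j}u_\lambda\psi_\lambda\Big\|_a^a\asymp2^{jd(a/2-1)}\sum_{\lambda\in\Lambda_j}|u_\lambda|^a,\tag{2.3}$$
and the unconditionality of the Haar basis (Meyer, 1990): for $1<a<\infty$,
$$|u_\lambda|\le\Big|\int b\,\psi_\lambda\Big|\ \text{ for all }\lambda\quad\Longrightarrow\quad\Big\|\sum_\lambda u_\lambda\psi_\lambda\Big\|_a\le C\|b\|_a.\tag{2.4}$$
Finally, let $E$ be a union of $\mathcal N$ cubes of side $h$. Then $\omega_\pi(1_E,t)^\pi\le C\mathcal Nh^{d-1}(t\wedge h)$, so under (2.1)
$$1_E\in B^s_{\pi,r}\big(C(\mathcal Nh^{d-s\pi})^{1/\pi}\big).\tag{2.5}$$

### 2.2 Signed nearest-neighbour procedures

We use the responses of the first $n_1=\lfloor n/2\rfloor$ points. The other $M=N-n_1\asymp N$ points, renamed $X'_1,\dots,X'_M$, serve only to build weights. For $x,y\in[0,1]^d$ put
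$$\operatorname{rk}(x,y)=\#\{i\le M:|X'_i-x|<|y-x|\}.$$
Let $F_k$ be the polynomial of degree $k-1$ defined by
$$F_k(\sin^2\varphi)=\Big(\frac{\sin k\varphi}{k\sin\varphi}\Big)^2.$$

**Definition 2.1** (Weights). *Let $1\le k\le M/4$ and $D=2(k-1)$. Write $P(t)=F_k\big(t/(16k)\big)^2=\sum_{l=0}^Dc_lt^l$, and put*
$$\Psi(t)=(1-t/M)^{M-D}P(t),\qquad I=\int_0^M\Psi(t)\,dt.$$
*Define*
$$w_i=\frac1{I\binom Mi}\sum_{l=0}^ic_lM^l\binom{D-l}{i-l}\quad(0\le i\le D),\qquad w_i=0\quad(i>D),$$
*and $\hat K(x,y)=Mw_{\operatorname{rk}(x,y)}$.*

For $k=1$, $\hat K(x,y)$ equals $M+1$ if no $X'_i$ is closer to $x$ than $y$ is, and $0$ otherwise. For larger $k$ the weights may be negative.

**Definition 2.2** (Estimators). *Put*
$$\hat\psi_\lambda(y)=\int\hat K(x,y)\psi_\lambda(x)\,dx,\qquad\hat\beta_\lambda=\frac1{n_1}\sum_{i=1}^{n_1}Y_i\,\hat\psi_\lambda(X_i).$$
*Let $J$ be the largest integer with $2^{Jd}\le n$, and let $S_t(y)=\operatorname{sign}(y)(|y|-t)_+$. Consider estimators of the form*
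$$\sum_{j<J}\sum_{\lambda\in\Lambda_j}S_{t_j}(\hat\beta_\lambda)\,\psi_\lambda.$$

- *For $\delta\in(0,1/2)$, the estimator $\tilde f$ uses $k=\lceil\delta\ln(n)/12\rceil$ and $t_j=n^{-(1-\delta)/2}$.*
- *For $\eta>0$, the estimator $\bar f$ uses $k=1$ and $t_j=n^{-1/2}2^{\eta(j-j_0)_+}$, where $j_0$ is the smallest integer with $2^{j_0(2s+d)}\ge n$.*

The function $\hat\psi_\lambda$ plays the part of $\psi/g$ in (1.2). Thresholds that increase beyond a critical level go back to Delyon and Juditsky (1996).

## 3 Minimax results over Besov balls

Let
$$\mathcal R(n,N)=\inf_{\hat f}\ \sup_{f\in\mathcal F,\ g\in\mathcal G_q}\mathbb E\|\hat f-f\|_p^p,$$
where $\hat f$ may use all the observations but not $g$. In every statement, (2.1) holds, $1<p<\infty$, $1\le q<\infty$, $N\ge n$, and $n$ is large enough.

**Theorem 3.1** (Exact rate). *Suppose that $\alpha p<\sigma$, or that $N\le n^\kappa$ for a fixed $\kappa\ge1$ with $\kappa\rho<\sigma$. Then*
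$$\mathcal R(n,N)\asymp n^{-\alpha p}+(N\ln N)^{-\rho}.$$

The case $N=n$ is always covered, since $\rho<\sigma$.

Call an estimator *order-preserving* if, for fixed design points and fixed $x$, its value at $x$ is nondecreasing in each $Y_i$. Examples are nearest-neighbour averages, local medians and Nadaraya–Watson estimators with a nonnegative kernel. Their tuning may depend on the design in any way.

**Theorem 3.2** (Order-preserving estimators lose the logarithm). *Every order-preserving estimator satisfies*
$$\sup_{f\in\mathcal F,\ g\in\mathcal G_q}\mathbb E\|\hat f-f\|_p^p\ge c\,(n^{-\alpha p}+N^{-\rho}).$$
*If $p\le\pi$, an order-preserving estimator attains this order.*

**Theorem 3.3** (Adaptation). *Let $\tilde f^*$ be $\tilde f$ truncated to $[-C_*,C_*]$. Apart from the data, it depends only on $\delta$ and $C_*$. It satisfies*
$$\sup_{f\in\mathcal F,\ g\in\mathcal G_q}\mathbb E\|\tilde f^*-f\|_p^p\le C\big(n^{-(1-2\delta)(\alpha p\wedge\sigma)}+(N\ln n)^{-\rho}\big).$$

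In particular, $\tilde f^*$ attains the minimax order whenever the second term dominates, without knowing $s,\pi,r,R,q,A,c_*$ or $p$.

**Corollary 3.1** (What a known design is worth). *Suppose that $\alpha p<\sigma$.*

1. *If the estimator may use $g$, the minimax risk over $\mathcal F\times\mathcal G_q$ is of order $n^{-\alpha p}$.*
2. *If $g$ is unknown and $q>1$, this order is attained if and only if $N\ge c\,n^{\alpha p/\rho}/\ln n$ for some $c>0$.*
3. *If $g$ is unknown and $q=1$, the minimax risk stays bounded away from zero, however large $N$ is.*

Some comments are in order.

1. Take $d=1$, $p=\pi=2$, $s=1/4$ and $q=3/2$. The rate is $n^{-1/3}+(N\ln N)^{-1/4}$, so about $n^{4/3}/\ln n$ design points replace the knowledge of $g$. For bounded variation in the square, with $p=q=2$ and $N=n$, the rate is $(n\ln n)^{-1/3}$. With a bounded design density it is $n^{-1/2}$ up to logarithms.

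2. Robins and Ritov (1997) showed, in semiparametric models, that knowing an ancillary sampling mechanism can be decisive. Ben-David and Urner (2012) showed that a bounded density ratio does not make covariate shift easy. These results are close in spirit to part 3 of Corollary 3.1.

3. The use of nearest neighbours as implicit inverse-density weights is known; see Sharpnack (2019), Lin, Ding and Han (2023), and Holzmann and Meister (2024). Samworth (2012) uses negative weights to exploit higher smoothness. Here they have another role, since $s\le1$.

4. Polynomial approximation, paired with moment matching in the lower bound, comes from functional estimation: Lepski, Nemirovski and Spokoiny (1999), Valiant and Valiant (2011), and Wu and Yang (2019). The closest use we know is by Ma, Zhu, Jiao and Wainwright (2022), who build Chebyshev weights for off-policy evaluation over finitely many actions. We borrow this principle. The main new ingredients are a polynomial in the neighbour rank, which acts at all spatial scales at once, and the bias bound of Proposition 3.1 for unbounded designs.

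5. We do not treat $1/\pi<s<d/\pi$ when $d\ge2$, nor $N$ beyond the range of Theorem 3.1 when $\alpha p\ge\sigma$. The estimator that attains both terms of Theorem 3.1 together depends on the parameters.

### 3.1 Proofs

**Preliminary remarks.** Let $G$ be the law of $X_1$, and put
$$u(x,y)=G\{y':|y'-x|\le|y-x|\}.$$
For fixed $x$, the variable $u(x,X_1)$ is uniform on $[0,1]$. Since $g\ge c_*$, the function $u(x,\cdot)$ orders the points of the cube as the distance to $x$ does, and
$$|x-y|^d\le u(x,y)/c_*.\tag{3.1}$$

The upper bounds rest on two propositions, which are proved at the end.

**Proposition 3.1** (Bias). *Let $q>1$. There is a function $b_k$ such that $\mathbb E\hat\beta_\lambda=\int(f+b_k)\psi_\lambda$ for all $\lambda$. For every $a\ge1$ with $a>\rho d/s$,*
$$\|b_k\|_a^a\le C(Nk)^{-\rho}.$$

**Proposition 3.2** (Moments). *For every integer $\ell\ge2$, every $j<J$ and every $\lambda\in\Lambda_j$,*
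$$\mathbb E|\hat\beta_\lambda-\mathbb E\hat\beta_\lambda|^\ell\le C_\ell\,(e^{3k}n^{-1/2})^\ell.$$

We also need a standard bound for thresholding, which we prove for completeness.

**Lemma 3.1.** *Let $1<a<\pi+2\sigma$ and $n^{-1/2}\le\nu\le1$. Let $j_\nu$ be the smallest integer with $2^{j_\nu(2s+d)}\ge\nu^{-2}$. Suppose that random variables $\xi_\lambda$ and thresholds $t_j$ satisfy one of the following, for all $\ell\ge2$.*

*(i) $\mathbb E|\xi_\lambda|^\ell\le C_\ell\nu^\ell$ and $t_j=\nu2^{\eta(j-j_\nu)_+}$, where $\eta>0$ and $(\eta+d/2)(a-\pi)<s\pi$.*

*(ii) $\mathbb E|\xi_\lambda|^\ell\le C_\ell(\nu n^{-\eta})^\ell$ and $t_j=\nu$, where $\eta>0$.*

*Then, for $f\in\mathcal F$, the function $\mathcal E=\sum_{j<J}\sum_{\Lambda_j}S_{t_j}(\beta_\lambda+\xi_\lambda)\psi_\lambda-f$ satisfies $\mathbb E\|\mathcal E\|_a^a\le C\nu^{2\alpha a}$.*

*Proof.* We have
$$|S_t(\beta+\xi)-\beta|\le(|\beta|\wedge2t)+(|\xi|-t)_+.$$
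We bound each level by (2.3) and add the levels by Minkowski's inequality. Note that $\nu2^{j_\nu d/2}\asymp2^{-j_\nu s}\asymp\nu^{2\alpha}$.

In both cases, taking $\ell$ large gives $\mathbb E(|\xi_\lambda|-t_j)_+^a\le C\nu^a2^{-ad(j-j_\nu)_+}$ for $j<J$. The random terms therefore contribute at most
$$C\sum_j\nu2^{jd/2}2^{-d(j-j_\nu)_+}\le C\nu^{2\alpha}.$$

The terms $|\beta_\lambda|\wedge2t_j$ at level $j$ contribute at most $C\nu2^{jd/2}$ when $j\le j_\nu$. When $j>j_\nu$, by (2.2), they contribute at most $C2^{-js}$ if $a\le\pi$, and at most
$$C\big((t_j2^{jd/2})^{a-\pi}2^{-js\pi}\big)^{1/a}$$
if $a>\pi$. These bounds are of order $\nu^{2\alpha}$ at $j=j_\nu$ and decrease geometrically on both sides.

Finally, $\|f-\Pi_Jf\|_a^a\le Cn^{-s(a\wedge\pi)/d}\le Cn^{-\alpha a}\le C\nu^{2\alpha a}$. $\square$

Take $\xi_\lambda=\hat\beta_\lambda-\mathbb E\hat\beta_\lambda$. Since $S_t$ is 1-Lipschitz, (2.4) shows that the error of each estimator of Definition 2.2 has the form $\mathcal E+\mathcal B$. Here $\mathcal E$ is as in Lemma 3.1, and $\|\mathcal B\|_a\le C\|b_k\|_a$ for all $1<a<\infty$.

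For $\tilde f$ we have $e^{3k}\le Cn^{\delta/4}$, so case (ii) applies. For $\bar f$, case (i) applies if $\eta$ is small. Hence, for $q>1$,
$$\mathbb E\|\tilde{\mathcal E}\|_a^a\le Cn^{-(1-\delta)\alpha a},\qquad\mathbb E\|\bar{\mathcal E}\|_a^a\le Cn^{-\alpha a}\qquad(1<a<\pi+2\sigma),\tag{3.2}$$
$$\|\tilde{\mathcal B}\|_a^a\le C(N\ln n)^{-\rho},\qquad\|\bar{\mathcal B}\|_a^a\le CN^{-\rho}\qquad(a>1\vee\rho d/s).\tag{3.3}$$

All the upper bounds of Theorems 3.1–3.3 are trivial for $q=1$. If $\rho>\alpha p$, we may decrease $q$ until $\rho=\alpha p$. This enlarges $\mathcal G_q$ and does not change the order of those bounds. In proving them we therefore assume
$$0<\rho\le\alpha p,\qquad\text{so that}\qquad\rho d/s<p.\tag{3.4}$$

**Proof of Theorem 3.3.** If $\alpha p<\sigma$, apply (3.2) and (3.3) with $a=p$.

Otherwise $p\ge\pi+2\sigma$. Choose $a<\pi+2\sigma$ so close to $\pi+2\sigma$ that $a>1$, $\alpha a>\rho$ and $(1-\delta)\alpha a\ge(1-2\delta)\sigma$. Truncation gives $|\tilde f^*-f|^p\le C|\tilde f-f|^a$, and (3.2) and (3.3) apply with this $a$. $\square$

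**Proof of Theorem 3.1.**

• **Upper bound.** If $\alpha p\ge\sigma$, apply Theorem 3.3 with $(1-2\delta)\sigma>\kappa\rho$.

Suppose now that $\alpha p<\sigma$. Discarding unlabeled points if necessary, we may assume $N\le\lceil n^{\alpha p/\rho}\rceil$, so that $\ln N\asymp\ln n$. By (3.4) we can choose $p_0,p_1,\delta$ with
$$1\vee\rho d/s<p_0<p<p_1<\pi+2\sigma,\qquad(1-\delta)p_1>p.$$
Put $\gamma=(\ln n)^{-\rho/(p-p_0)}$. Let $\hat f(x)$ be the point of $[\tilde f(x)-\gamma,\tilde f(x)+\gamma]$ closest to $\bar f(x)$. Thus $\bar f$ supplies the accuracy, while $\tilde f$ corrects its large errors.

Where $|\tilde f-f|\le\gamma$, the interval contains $f$, so
$$|\hat f-f|\le|\bar f-f|\wedge2\gamma\le|\bar{\mathcal E}|+(|\bar{\mathcal B}|\wedge2\gamma).$$
Elsewhere,
$$|\hat f-f|\le2|\tilde f-f|\le4|\tilde{\mathcal B}|+4|\tilde{\mathcal E}|\,1_{\{|\tilde{\mathcal E}|>\gamma/2\}}.$$
At every point, therefore,
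$$|\hat f-f|^p\le C\big(|\bar{\mathcal E}|^p+\gamma^{p-p_0}|\bar{\mathcal B}|^{p_0}+|\tilde{\mathcal B}|^p+\gamma^{p-p_1}|\tilde{\mathcal E}|^{p_1}\big).$$
Integrate and use (3.2) and (3.3). The first and last terms give $Cn^{-\alpha p}$. The other two give $C(N\ln n)^{-\rho}$.

• **Lower bound $n^{-\alpha p}$.** Take $g=1$, so that the unlabeled points carry no information. Split the cube into cells $Q$ of side $h\asymp n^{-1/(2s+d)}$. By (2.5), the functions $\eta h^s\sum_Q\omega_Q1_Q$, with $\omega_Q\in\{0,1\}$, belong to $\mathcal F$ when $\eta$ is small. Changing one $\omega_Q$ gives a Kullback–Leibler divergence $n\eta^2h^{2s+d}/2\le C\eta^2$. Assouad's lemma (Tsybakov, 2009, Chapter 2) yields a risk of at least $ch^{sp}\asymp n^{-\alpha p}$.

• **Lower bound $(N\ln N)^{-\rho}$.** We describe a construction that will also serve for Theorem 3.2.

∘ *A random pair $(f,g)$.* Let $L\ge1$ be an integer, and put
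$$h^d=(NL)^{-q/(q-\sigma)},\qquad\tau_0=2Nh^d.$$
Then $L\tau_0=2(NL)^{-\sigma/(q-\sigma)}\to0$. Let $\eta>0$ be a small constant. Take a cube $Q_0\subset[0,1]^d$, made of cells of side $h$, with
$$\tfrac12\eta(NL)^{-\rho}\le|Q_0|\le\eta(NL)^{-\rho}.$$

Give each cell $Q\subset Q_0$ an independent copy $(\tau_Q,\vartheta_Q)$ of a pair $(\tau,\vartheta)\in[\tau_0,\infty)\times\{-1,1\}$. We require that $\vartheta=1$ whenever $\tau=\tau_0$, and that
$$\mathbb P(\tau>\tau_0)\le CL\tau_0,\qquad\mathbb E\big[(\tau/\tau_0)^q1_{\{\tau>\tau_0\}}\big]\le C(L\tau_0)^{1-q}.\tag{3.5}$$
On $Q$ set $f=\eta\vartheta_Q$ and $\tilde g=\tau_Q/\tau_0$. Outside $Q_0$ set $f=0$ and $\tilde g=1$. Let $g=\tilde g/\int\tilde g$.

Let $\mathcal N$ be the number of cells with $\tau_Q>\tau_0$. Using (3.5) and the identity $1-\rho=q(1-\sigma)/(q-\sigma)$, we get
$$\mathbb E\|\tilde g-1\|_q^q\le C\eta,\qquad\mathbb E\,\mathcal Nh^{d-s\pi}\le C\eta,\qquad\mathbb E\,\mathcal Nh^d\le CL\tau_0|Q_0|.$$
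Let $\Omega$ be the event on which
$$\|\tilde g-1\|_q\le(A\wedge c_*^{-1})-1,\qquad\mathcal Nh^{d-s\pi}\le1,\qquad\mathcal Nh^d\le|Q_0|/4.$$
By Markov's inequality, $\mathbb P(\Omega)\ge9/10$ for $\eta$ small and $N$ large.

On $\Omega$ we have $1\le\int\tilde g\le\|\tilde g\|_q\le A\wedge c_*^{-1}$, so $g\in\mathcal G_q$. By (2.5), $\pm f\in\mathcal F$ if $\eta$ is small. Moreover $f=\eta$ on at least three quarters of $Q_0$.

∘ *Reduction to a test.* Under $\mathbb P_\pm$, draw the pairs as above. Then observe a Poisson process of intensity $2N\tilde g$, each point $x$ being marked with $\pm f(x)$.

Since $\int\tilde g\ge1$, the process has at least $N$ points with probability $1-o(1)$. In that case choose $N$ of them in random order, add Gaussian noise to the first $n$ marks, and forget the other marks. Given $(f,g)$, this is a sample from our model with parameters $(\pm f,g)$.

Apply an estimator $\hat f$ to this sample. Set $\phi=+$ if $\hat f>0$ on more than half of $Q_0$, and $\phi=-$ otherwise. If there are fewer than $N$ points, set $\phi=+$. On $\Omega$, when $\hat f$ is defined, a wrong decision forces an error of at least $\eta$ on a quarter of $Q_0$. Hence
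$$\sup_{\mathcal F\times\mathcal G_q}\mathbb E\|\hat f-f\|_p^p\ge\frac{\eta^p|Q_0|}8\Big(\mathbb P_+(\phi=-)+\mathbb P_-(\phi=+)-\frac15-o(1)\Big).\tag{3.6}$$

The cells are independent. Given its pair, a cell contains a Poisson$(\tau_Q)$ number of uniformly placed points, all marked $\pm\eta\vartheta_Q$. The total variation distance between the two laws of the observation is therefore at most
$$\frac{|Q_0|}{h^d}\sum_{l\ge1}\frac1{l!}\big|\mathbb E[\vartheta e^{-\tau}\tau^l]\big|.\tag{3.7}$$

∘ *Choice of $(\tau,\vartheta)$.* Take $L=\lceil2\ln N\rceil$, $\bar q=\lceil q\rceil$ and $H=(\bar q+1)L$. For $-H<i\le H$ put
$$\varphi_i=\frac{\varpi i}{2H},\qquad\tau_i=\tau_0+\frac L{20}\sin^2\varphi_i,\qquad\zeta_i=(-1)^iF_L(\sin^2\varphi_i)^{\bar q}.$$
Then $\zeta_0=1$. For $N$ large, all the $\tau_i$ are at most $L/10$. For $i\ne0$,
$$\tau_i\asymp i^2/L,\qquad|\zeta_i|\le(L^2\sin^2\varphi_i)^{-\bar q}\le C|i|^{-2\bar q}.$$

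For $0\le l\le L$, the function
$$F_L(\sin^2\varphi)^{\bar q}\Big(\tau_0+\frac L{20}\sin^2\varphi\Big)^l$$
is a trigonometric polynomial in $2\varphi$ of degree less than $H$. Its alternating sum over the $2H$ equally spaced values $2\varphi_i$ vanishes. Thus
$$\sum_i\zeta_i\tau_i^l=0,\qquad0\le l\le L.\tag{3.8}$$

Let $(\tau,\vartheta)=(\tau_i,(-1)^i)$ with probability $|\zeta_i|\tau_0/(\Gamma\tau_i)$, where $\Gamma\ge1$ is the normalising constant. The conditions (3.5) follow from the bounds on $\tau_i$ and $\zeta_i$, because $\sum_{i\ge1}i^{2(q-1)-2\bar q}<\infty$.

We have $\mathbb E[\vartheta\tau^l]=\tau_0\Gamma^{-1}\sum_i\zeta_i\tau_i^{l-1}$. By (3.8) this vanishes for $1\le l\le L$. For larger $l$ its absolute value is at most $C\tau_0(L/10)^l$. Expanding $e^{-\tau}$, we bound (3.7) by
$$C\frac{|Q_0|\tau_0}{h^d}\sum_{l>L}\frac{2^l}{l!}\Big(\frac L{10}\Big)^l\le CN\Big(\frac e5\Big)^L\le CN^{-1/5}.$$
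The two error probabilities in (3.6) therefore add up to at least $1-o(1)$. The risk is at least $c|Q_0|\asymp(N\ln N)^{-\rho}$. $\square$

**Proof of Theorem 3.2.** The bound $n^{-\alpha p}$ was proved above for all estimators. For the bound $N^{-\rho}$, use the preceding construction with $L=1$ and
$$(\tau,\vartheta)=\begin{cases}(\tau_0,1)&\text{with probability }1-\chi,\\(1,-1)&\text{with probability }\chi,\end{cases}\qquad\text{where }\chi e^{-1}=(1-\chi)\tau_0e^{-\tau_0}.$$
Since $\chi\le e\tau_0$, the conditions (3.5) hold. For every $l\ge1$,
$$\chi e^{-1}/l!\ge(1-\chi)e^{-\tau_0}\tau_0^l/l!.$$
So, given that a cell contains $l\ge1$ points, its mark is negative with probability at least $1/2$ under $\mathbb P_+$, and at most $1/2$ under $\mathbb P_-$.

The positions have the same law under both hypotheses, and given the positions the marks of different cells are independent. We can therefore couple the two samples so that the design points and the noise coincide, and every response under $\mathbb P_+$ is at most the corresponding response under $\mathbb P_-$.

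For an order-preserving estimator, the decision $\phi=+$ on the first sample then implies $\phi=+$ on the second. Hence $\mathbb P_+(\phi=-)+\mathbb P_-(\phi=+)\ge1$, and (3.6) gives the bound $cN^{-\rho}$.

Now let $p\le\pi$, assume (3.4), and take $k=1$. The estimator
$$\sum_{j<j_0}\sum_{\lambda\in\Lambda_j}\hat\beta_\lambda\psi_\lambda=\frac1{n_1}\sum_{i\le n_1}Y_i\,\Pi_{j_0}\big[\hat K(\cdot,X_i)\big]$$
has nonnegative weights, so it is order-preserving. By (2.2), (2.3) and the two propositions, the $p$-th root of its risk is at most
$$C\big(2^{-j_0s}+N^{-\rho/p}+n^{-1/2}2^{j_0d/2}\big).\qquad\square$$

**Proof of Corollary 3.1.** We use Rosenthal's (1970) inequality: for centred i.i.d. variables $\xi_i$ and $\ell\ge2$,
$$\mathbb E\Big|\sum_{i\le n}\xi_i\Big|^\ell\le C_\ell\big((n\mathbb E\xi_1^2)^{\ell/2}+n\mathbb E|\xi_1|^\ell\big).$$
If $g$ is known, the coefficients (1.2) are unbiased. For $j<J$ we have $\mathbb E|Y_1\psi_\lambda(X_1)/g(X_1)|^\ell\le Cn^{\ell/2-1}$. So case (i) of Lemma 3.1 applies with $\nu=n^{-1/2}$ and gives the rate $n^{-\alpha p}$. The matching lower bound was proved with the known design $g=1$. Parts 2 and 3 follow from Theorem 3.1. $\square$

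It remains to prove the two propositions. We begin with the properties of the weights.

**Lemma 3.2.** *Let $K(x,y)=\mathbb E\hat K(x,y)$ and $W=\max_i|w_i|$. Then*
$$\int K(x,y)\,G(dy)=1,\qquad0\le K(x,y)\le\frac{CMk}{(1+Mk\,u(x,y))^2},\qquad W\le Ck^2(4e)^k.$$

*Proof.* In the product $(1-u)^{M-D}(Mu)^l$, insert the factor $(u+(1-u))^{D-l}$ and expand it. The definition of the $w_i$ then gives
$$\sum_iw_i\binom Miu^i(1-u)^{M-i}=\Psi(Mu)/I.$$
The rank $\operatorname{rk}(x,y)$ is binomial with parameters $M$ and $u(x,y)$. Hence $K(x,y)=M\Psi(Mu(x,y))/I\ge0$. Its integral against $G$ is $1$, because $u(x,X_1)$ is uniform.

On $[0,1]$ we have $0\le F_k(z)\le1\wedge(k^2z)^{-1}$, and $F_k(z)\ge4/\varpi^2$ when $z\le k^{-2}$. The zeros of $F_k$ are real and positive. So for complex $z$, writing $|z|=\sinh^2\varphi$,
$$|F_k(z)|\le F_k(-|z|)=\Big(\frac{\sinh k\varphi}{k\sinh\varphi}\Big)^2\le e^{2k\sqrt{|z|}}.$$
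Consequently $|P(t)|\le e^{\sqrt{k|t|}}$ for all complex $t$.

For $0\le t\le16k$ we get $\Psi(t)\le C(1+kt)^{-2}$. For $16k<t\le M$, since $D\le M/2$,
$$\Psi(t)\le e^{-t/2}e^{t/4}\le C(1+kt)^{-2}.$$
Also $\Psi\ge c$ on $[0,1/k]$, so $I\ge c/k$. This proves the bound on $K$.

Cauchy's estimate on the circle $|t|=k$ gives $|c_l|\le e^kk^{-l}$. For $l\le i\le D$, the inequality $\binom Mi\ge(M/i)^i$ gives $M^l/\binom Mi\le(2k)^l$. Therefore
$$|w_i|\le I^{-1}e^k\sum_{l\le i}2^l\,2^{D-l}\le Ck^2(4e)^k.\qquad\square$$

**Proof of Proposition 3.1.** By Lemma 3.2, the first assertion holds with
$$b_k(x)=\int K(x,y)\big(f(y)-f(x)\big)G(dy).$$
For $0<\theta\le1$ define the averaging operator
$$T_\theta v(x)=\frac1\theta\int_{\{y:\,u(x,y)\le\theta\}}v(y)\,G(dy),$$
and put $\Delta_\theta(x)=\big(T_\theta|f-f(x)|\big)(x)$. With $\theta_l=1\wedge(2^l/(Mk))$, the bound on $K$ gives
$$|b_k|\le C\sum_{l\ge0}2^{-l}\Delta_{\theta_l}.$$
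Since $\rho/a<1$, it suffices to prove that
$$\|\Delta_\theta\|_a\le C\theta^{\rho/a}.\tag{3.9}$$

Let $i\ge0$ be the smallest integer with $2^{-id}\le\theta$. Put $f_j=\Pi_jf-\Pi_{j-1}f$. Almost everywhere,
$$\Delta_\theta(x)\le\big(T_\theta|\Pi_if-f(x)|\big)(x)+\sum_{j>i}T_\theta|f_j|(x).$$

• **Bound for the coarse term.** By (3.1), the condition $u(x,y)\le\theta$ implies $|x-y|\le C2^{-i}$. The coarse term is therefore at most
$$C2^{id}\int_{|h|\le C2^{-i},\ x+h\in[0,1]^d}|f(x+h)-f(x)|\,dh.$$
This function of $x$ is bounded, and its $\mathbb L^\pi$ norm is at most $C2^{-is}$. The $a$-th power of its $\mathbb L^a$ norm is thus at most $C\theta^{s(a\wedge\pi)/d}\le C\theta^\rho$.

• **Bound for the fine terms.** Let $E$ be a union of dyadic cubes of side $2^{-j}$, with $j>i$. We have $0\le T_\theta1_E\le1$, and we bound its integral in two ways.

First, $T_\theta1_E$ vanishes at distance more than $C\theta^{1/d}$ from the $2^{jd}|E|$ cubes of $E$. Its integral is therefore at most $C\theta2^{jd}|E|$.

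Second, (3.1) gives $|\{x:u(x,y)\le\theta\}|\le C\theta$ for every $y$. By Fubini's theorem and Hölder's inequality, the integral is at most $CG(E)\le C|E|^{1/q'}$, where $q'=q/(q-1)$.

Apply these bounds to $E_{j,v}=\{v/2<|f_j|\le v\}$, where $v$ runs through $2C_*2^{-l}$, $l\ge0$. By (2.2), $|E_{j,v}|\le Cv^{-\pi}2^{-jd\sigma}$. Hence
$$\|T_\theta1_{E_{j,v}}\|_a^a\le C\min\big(\theta v^{-\pi}2^{jd(1-\sigma)},\ v^{-\pi/q'}2^{-jd\sigma/q'}\big).$$
The first quantity increases geometrically in $j$, and the second decreases geometrically. Since $\rho(1-\sigma)=(1-\rho)\sigma/q'$, their geometric mean with weights $\rho$ and $1-\rho$ does not depend on $j$. It equals $\theta^\rho v^{-\rho d/s}$, which is therefore their common value where they cross. It follows that
$$\sum_{j>i}\big\|T_\theta|f_j|\big\|_a\le\sum_vv\sum_{j>i}\|T_\theta1_{E_{j,v}}\|_a\le C\theta^{\rho/a}\sum_vv^{1-\rho d/(sa)}.$$
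The last series converges because $a>\rho d/s$. This proves (3.9). $\square$

**Proof of Proposition 3.2.** We drop the index $\lambda$. The measure $\mu(dx)=\|\psi\|_\infty|\psi(x)|\,dx$ is a probability measure, and $\|\psi\|_\infty^2\le n$.

Let $U(x)$ be the $(D+2)$-th smallest of the values $u(x,X'_i)$, and put $V(x)=MU(x)$. As $U(x)$ is a uniform order statistic, $\mathbb EV(x)^\ell\le C_\ell k^\ell$ for all $x$ and $\ell$. Moreover,
$$\operatorname{rk}(x,y)\le D+1\ \Longrightarrow\ u(x,y)\le U(x)\ \Longrightarrow\ |x-y|\le CU(x)^{1/d}.\tag{3.10}$$
Let $Z=\int f\hat\psi\,dG$ be the conditional mean of $\hat\beta$ given the $X'_i$. We treat $\hat\beta-Z$ and $Z-\mathbb EZ$ in turn.

• **Bound for $\hat\beta-Z$.** By (3.10),
$$|\hat\psi(y)|\le MW\int|\psi(x)|\,1_{\{u(x,y)\le U(x)\}}\,dx.$$
Write the $\ell$-th power of this bound as an integral over $x_1,\dots,x_\ell$. By symmetry, at the cost of a factor $\ell$, we may assume that $U(x_1)$ is the largest of the values $U(x_1),\dots,U(x_\ell)$.

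The integrand then vanishes unless all the other points lie within $CU(x_1)^{1/d}$ of $x_1$. The admissible $y$ have $G$-measure at most $U(x_1)$. Therefore
$$\int|\hat\psi|^\ell dG\le CW^\ell\|\psi\|_\infty^{\ell-2}\int V^\ell d\mu\le CW^\ell n^{\ell/2-1}\int V^\ell d\mu.$$
The conditional moments of $Y_1$ given $X_1$ are bounded. Apply Rosenthal's inequality conditionally on the $X'_i$, using this bound with the exponents $2$ and $\ell$, and then Jensen's inequality. We obtain
$$\mathbb E|\hat\beta-Z|^\ell\le C(kWn^{-1/2})^\ell.$$

• **Bound for $Z-\mathbb EZ$.** Let $Z_i$ be defined as $Z$, with the same weights, but with $X'_i$ omitted from the ranks. Let $\mathcal A_i$ be the $\sigma$-field generated by $X'_1,\dots,X'_i$. Since $Z_i$ does not depend on $X'_i$, the martingale differences of $Z$ are
$$\mathbb E[Z-Z_i\mid\mathcal A_i]-\mathbb E[Z-Z_i\mid\mathcal A_{i-1}].$$

We use two classical inequalities, valid for $1<\ell<\infty$. Burkholder's (1973) inequality bounds the $\ell$-th moment of a centred martingale by a constant times that of its square function. Stein's (1970) inequality states that, for any filtration and any random variables $h_i$,
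$$\mathbb E\Big(\sum_i\mathbb E[h_i\mid\mathcal A_i]^2\Big)^{\ell/2}\le C_\ell\,\mathbb E\Big(\sum_ih_i^2\Big)^{\ell/2}.$$
Together they give
$$\mathbb E|Z-\mathbb EZ|^\ell\le C\,\mathbb E\Big(\sum_i(Z-Z_i)^2\Big)^{\ell/2}.\tag{3.11}$$

Omitting $X'_i$ changes $\hat K(x,y)$ only if $u(x,X'_i)<u(x,y)$ and $\operatorname{rk}(x,y)\le D+1$. By (3.10),
$$|Z-Z_i|\le2C_*W\int|\psi(x)|\,V(x)\,1_{\{u(x,X'_i)<U(x)\}}\,dx.$$
Square this bound and sum over $i$. In the resulting double integral over $x$ and $x'$, we may assume that $U(x')\le U(x)$, at the cost of a factor $2$. At most $D+1$ indices $i$ contribute, and none does unless $|x-x'|\le CU(x)^{1/d}$. Hence
$$\sum_i(Z-Z_i)^2\le CW^2kM^{-1}\int V^3d\mu.$$
By (3.11) and Jensen's inequality, $\mathbb E|Z-\mathbb EZ|^\ell\le C(k^2WM^{-1/2})^\ell$.

Finally, $M\ge n/2$, and Lemma 3.2 gives $k^2W\le Ce^{3k}$. The two bounds prove the proposition. $\square$

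## References

Ben-David, S. and Urner, R. (2012). On the hardness of domain adaptation and the utility of unlabeled target samples. *Algorithmic Learning Theory*, 139–153.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.*, 1:19–42.

Chesneau, C. (2006). Regression in random design and wavelet block thresholding. Preprint, Université Paris VI.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, 3:215–228.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. arXiv:math/0410354.

Gaïffas, S. (2009). Uniform estimation of a signal based on inhomogeneous data. *Statist. Sinica*, 19:427–447.

Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

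Hu, A. J., Green, A. and Tibshirani, R. J. (2022). The Voronoigram: minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514.

Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli*, 10:1053–1105.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica*, 91:2187–2217.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inform. Theory*, 68:5314–5339.

Meyer, Y. (1990). *Ondelettes et Opérateurs*. Hermann, Paris.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16:285–319.

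Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8:273–303.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.*, 40:2733–2763.

Sharpnack, J. (2019). On $L_2$-consistency of nearest neighbor matching. arXiv:1902.02408.

Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *IEEE Symposium on Foundations of Computer Science*, 403–412.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47:857–883.
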